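\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Distribution-Preserving Mechanisms for\\ Differentially Private Tables of Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privatized table of counts should be accurate entry by entry, and its entries should have nearly the same distribution as the true ones. Kohli and Laskowski pursue both goals by passing each entry through a private transition matrix that fixes a target distribution. They analyze the extreme points of the polytope of such matrices and construct one of them greedily. They leave open how to describe the best one and how to find it quickly.

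We answer both questions. One explicit extreme point minimizes every Monge loss, including absolute and squared error, and for $n$ possible counts it is computed in factored form with $\mathcal O(n)$ operations. We then allow arbitrary $\epsilon$-differentially private mechanisms on tables with $N$ rows. Treating rows independently forces distribution error $\Omega(N^{-1/2})$, while a rank-based form of the optimal matrix attains $\mathcal O(1/N)$ with the same limiting count error. Our main theorem gives the exact tradeoff between the two errors over all private mechanisms as $N\to\infty$ with $n$ fixed. The rank-based mechanism attains it when the privacy budget is divided separately for each threshold and direction.
\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy, Count Mechanisms, Fixed Points, Monge Losses, Lower Bounds

\section{Introduction}
\label{intro}

An agency that publishes the number of teachers in each school serves two audiences. One looks up a particular school. The other asks how many schools have fewer than ten teachers, and needs only the distribution of the counts. Independent noise on each entry suits the first audience, but it spreads out the distribution and misleads the second. Kohli and Laskowski \cite{KL} ask for a single private table that serves both, judged by accuracy of counts, accuracy of distribution, and runtime. This paper determines how well that can be done.

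Let $n\ge2$, $[n]=\{0,\dots,n-1\}$ and $\epsilon>0$. A \textit{table} is a vector $d\in[n]^N$. Its \textit{distribution of counts} $\zeta=\zeta(d)$ lists the fraction of rows holding each value. Two tables are \textit{neighbors} if they differ in just one row, and there by one. A \textit{table mechanism} outputs $y\in[n]^N$ with probability $M(y\mid d)$. It is $\epsilon$-differentially private \cite{DMNS}, or \textit{$\epsilon$-private}, if $M(y\mid d)\le e^\epsilon M(y\mid d')$ for all $y$ and all neighbors $d,d'$.

Given a loss $\ell:[n]^2\to\R$, the \textit{count error} of an output is $\frac1N\sum_r\ell(d_r,y_r)$. For each \textit{threshold} $t\in\{0,\dots,n-2\}$, let $C_t(d)$ be the number of rows with $d_r\le t$, and put
$$\xi=C(y)-C(d)\in\Z^{n-1}.$$
The \textit{distribution error} is the Wasserstein-1 distance between $\zeta(y)$ and $\zeta(d)$, which equals $\|\xi\|_1/N$.

\subsection{Count Mechanisms With a Fixed Point}

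A \textit{count mechanism} is an $n\times n$ row-stochastic matrix $T$. It is $\epsilon$-private if adjacent entries of each column are within a factor $e^\epsilon$ of each other. For a probability row vector $z$, the $\epsilon$-private matrices with $zT=z$ form a polytope $F_\epsilon[z]$. The count error of such a matrix is
$$\err(T)=\sum_{i,j}z_iT_{i,j}\,\ell(i,j).$$

The theory in \cite{KL} is built on \textit{$\epsilon$-scales}, the $2^{n-1}$ probability vectors whose consecutive ratios all equal $e^{\pm\epsilon}$. Its central theorem characterizes the extreme points of an auxiliary polytope of scale coefficients. It follows that each extreme point of $F_\epsilon[z]$ can be assembled from at most $|\mathcal P|+n-1$ multiples of scales, where $\mathcal P$ is the support of $z$ \cite[Theorem 4 and Corollary 2]{KL}. This does not say which scales make up the optimum. The accompanying greedy constructor finds some extreme point in as little as $\mathcal O(n^2)$ time, with no guarantee on its error. Kohli and Laskowski ask whether the optimum has a compact description, whether it can be found faster than by a general solver, and whether the bound $n$ can be removed \cite[Section 7]{KL}.

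\subsection{Beyond the Two-Stage Framework}

Since $\zeta$ is secret, the framework of \cite{KL} writes $\epsilon=\epsilon_1+\epsilon_2$ and works in two stages.
\begin{enumerate}
\item It spends $\epsilon_1$ on an estimate $z$ of $\zeta$.
\item It picks $T\in F_{\epsilon_2}[z]$ and applies $T$ to every row independently.
\end{enumerate}
Finding the best $T$ optimizes only within this design. A general table mechanism may correlate its rows in any way, and need not divide its budget at all. The fuller question is which pairs of count error and distribution error any $\epsilon$-private mechanism can reach.

\subsection{Summary of Contributions}

\textbf{The Optimal Fixed-Point Mechanism.} We give a formula for an extreme point $Q$ that minimizes all Monge losses at once (Theorem \ref{thm:opt}). If $z$ is positive, $Q$ is the only minimizer of absolute error and of squared error. The theorem allows a different privacy bound at each threshold and in each direction, and it extends to unbounded counts (Corollary \ref{cor:infinite}).

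\textbf{Algorithms.} In $F_\epsilon[z]$, the optimum is the truncated geometric mechanism followed by a monotone remapping that takes $\mathcal O(n)$ operations to compute (Theorem \ref{thm:alg}). The greedy constructor can miss it under every column order (Proposition \ref{prop:greedy}). Assigning outputs by rank gives expected distribution error $\mathcal O(1/N)$ on every table (Theorem \ref{thm:rank}), whereas the two-stage framework incurs $\Omega(N^{-1/2})$ (Proposition \ref{prop:rowwise}).

\textbf{The Exact Tradeoff Over All Mechanisms.} For large random tables and distribution error of order $1/N$, we characterize every limiting joint behavior of the two errors that privacy permits (Theorem \ref{thm:structure}). Every mechanism, however it is built, behaves in the limit as though it had divided its budget. This yields our main result, a formula for the optimal tradeoff together with a mechanism that attains it without knowing the distribution (Theorem \ref{thm:frontier}). In particular, distribution error $\Delta/N$ costs $\Theta(1/\Delta)$ in count error (Corollary \ref{cor:price}).

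\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$n$, $N$&Number of possible counts, number of rows\\
$\xi$&Error in the cumulative histogram\\
$\theta$&Joint empirical distribution of true and released counts\\
$u,v$&Upward and downward budgets for a single count\\
$a,b$&Upward and downward budgets for the histogram\\
$Q$, $L_{u,v}(z)$&Quantile mechanism and its count error\\
$\mu(a,b)$&Mean absolute value of the histogram noise\\ \hline
\end{tabular}
\caption{Main symbols.}
\end{table}

\noindent\textbf{Organization of Paper:} Section \ref{related} reviews earlier work. Section \ref{optimum} describes the optimal count mechanism, Section \ref{algorithms} turns it into algorithms, and Section \ref{tables} treats arbitrary table mechanisms. Section \ref{disc} records limitations. The proofs are in the Appendix.

\section{Related Works}
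\label{related}

Without a fixed-point constraint, Ghosh et al.\ \cite{GRS} show that some remapping of the geometric mechanism is optimal for each prior and each loss that grows with $|i-j|$. Schmutte and Yoder \cite{SY} prove its optimality for supermodular payoffs, which correspond to our Monge losses. Theirs is the result closest to Section \ref{optimum}. Their problem does not constrain the output distribution. However, Lagrange multipliers for that constraint preserve the Monge property, so with a uniform budget their theorem offers a second route to the optimality of $Q$. Our direct proof also covers the unequal budgets that Section \ref{tables} requires. Cormode et al.\ \cite{CKS} and Rassouli and Varasteh \cite{RV} optimize count mechanisms under other constraints and objectives.

The proof of Theorem \ref{thm:opt} combines two known techniques. Awan and Slavkovi\'c \cite{AS} and Awan and Vadhan \cite{AV} obtain most powerful private tests by iterating the tight privacy constraint and arguing that a competitor crosses the result only once. We apply this to every cumulative sum of columns. The passage from joint distribution functions to Monge losses is classical \cite{Tchen}, as is the northwest-corner rule used in Algorithm \ref{alg:exact} \cite{Hoffman}.

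Transition matrices that fix a distribution appear in disclosure control as invariant post-randomization \cite{PRAM}. Bi and Shen \cite{BS} preserve a distribution under differential privacy by following noise with a quantile transform. The components of Algorithm \ref{alg:rank} also have precedents. Kuo et al.\ \cite{Kuo} add geometric noise to the cumulative histogram of counts. Muralidhar et al.\ \cite{MSD} restore a marginal distribution by matching ranks. Chernozhukov et al.\ \cite{CFG} improve estimates of monotone functions by sorting, and Kozubowski and Inusah \cite{KI} study the skewed noise distribution that we use. Our contribution is to show that a particular combination of these is optimal.

For mechanisms that release an entire database, Wang et al.\ \cite{WYZ} study privacy against Hamming distortion, with no requirement on the released histogram. We know of no earlier characterization of the joint tradeoff in Section \ref{tables}.

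\section{Describing the Optimal Fixed-Point Mechanism}
\label{optimum}

\subsection{Mathematical Formulation}

Throughout, $t$ ranges over thresholds, and a scalar used in place of a vector stands for a constant vector. We call $z$ \textit{positive} if all its entries are positive.

\begin{defn}
For $u,v\in\R_{\ge0}^{n-1}$, let $F_{u,v}[z]$ be the set of count mechanisms $T$ with $zT=z$ and
$$e^{-v_t}T_{t,j}\le T_{t+1,j}\le e^{u_t}T_{t,j}\qquad\text{for all }t,j.$$
Thus $F_\epsilon[z]=F_{\epsilon,\epsilon}[z]$.
\end{defn}

\begin{defn}
A loss is \textit{Monge} if, for all $0\le t,j\le n-2$,
$$\delta_{t,j}:=\ell(t+1,j)+\ell(t,j+1)-\ell(t,j)-\ell(t+1,j+1)\ge0.$$
A Monge loss is \textit{separating} if for each $j\le n-2$ there is a $t$ with $\delta_{t,j}>0$.
\end{defn}

Every convex function of $i-j$ is Monge. The two losses used in \cite{KL}, $|i-j|$ and $(i-j)^2$, are separating because $\delta_{j,j}=2$.

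\subsection{The Quantile Mechanism}

If an event has probability $p$ on input $t$, privacy forces its probability on input $t+1$ to be at least
$$f_t(p)=\max\{e^{-v_t}p,\ 1-e^{u_t}(1-p)\}.$$
We construct a mechanism that meets this bound for every event of the form ``the output is at most $j$.'' Each $f_t$ is an increasing, piecewise linear bijection of $[0,1]$. Hence so are the functions
$$\phi_0(p)=p,\qquad \phi_{t+1}=f_t\circ\phi_t,\qquad \bar\phi=\sum_iz_i\phi_i.$$
A \textit{score} for input $i$ is a random variable with distribution function $\phi_i$. Its law does not depend on $z$.

\begin{defn}
\label{defn:Q}
Let $p_{-1}=0$ and $p_j=\bar\phi^{-1}(z_0+\dots+z_j)$. The \textit{quantile mechanism} $Q=Q_{u,v}[z]$ draws a score and outputs $j$ if it lies in $(p_{j-1},p_j]$. That is,
$$Q_{i,j}=\phi_i(p_j)-\phi_i(p_{j-1}).$$
We write $L_{u,v}(z)=\err(Q)$.
\end{defn}

Let $H_T(t,j)=\sum_{i\le t}\sum_{k\le j}z_iT_{i,k}$ be the joint distribution function of the input and output of $T$.

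\begin{thm}
\label{thm:opt}
For every distribution $z$ and all $u,v\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $Q$ is an extreme point of $F_{u,v}[z]$.
\item[(b)] $H_Q\ge H_T$ entrywise for every $T\in F_{u,v}[z]$, and $Q$ minimizes count error over $F_{u,v}[z]$ for every Monge loss.
\item[(c)] If $z$ is positive and the loss is separating, $Q$ is the only minimizer.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:infinite}
Let counts range over all non-negative integers, and let $z$ be any distribution on them. Then Definition \ref{defn:Q} still gives a member of $F_\epsilon[z]$. It minimizes count error for every loss $\psi(i-j)$ with $\psi$ convex and $\psi\ge\psi(0)=0$.
\end{cor}

Monge losses cannot be replaced here by the class of Ghosh et al.

\begin{ex}
Let $z=(\frac14,\frac12,\frac14)$ and $e^\epsilon=\frac32$. The quantile mechanism and a second member of $F_\epsilon[z]$ are
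$$Q=\frac1{25}\begin{bmatrix}9&12&4\\6&13&6\\4&12&9\end{bmatrix},\qquad
T=\frac1{10}\begin{bmatrix}3&4&3\\2&6&2\\3&4&3\end{bmatrix}.$$
They report a wrong count with probabilities $0.56$ and $0.55$. Only $Q$ minimizes squared error, so no member of $F_\epsilon[z]$ minimizes both squared error and the probability of a wrong count.
\end{ex}

\subsection{Recognizing the Extreme Points of $F_\epsilon[z]$}

We will need to know that $Q$ has binding privacy constraints. A standard perturbation argument gives this, along with a rank test for the extreme points of $F_\epsilon[z]$ itself. Call a pair $(t,j)$ \textit{slack} for $T$ if $e^{-\epsilon}T_{t,j}<T_{t+1,j}<e^\epsilon T_{t,j}$. For a slack pair, define $h^{t,j}\in\R^n$ by
$$h^{t,j}_i=T_{i,j}\Big(\I(i\le t)-\frac1{z_j}\sum_{k\le t}z_kT_{k,j}\Big).$$

\begin{prop}
\label{prop:extreme}
A matrix $T\in F_\epsilon[z]$ is extreme if and only if the family $(h^{t,j})$, indexed by its slack pairs, is linearly independent. An extreme point has at most $n-1$ slack pairs.
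\end{prop}

\section{Algorithms}
\label{algorithms}

\subsection{An Exact Fixed-Point Constructor}

Put $\alpha=e^{-\epsilon}$. The truncated geometric mechanism \cite{GRS} is $G_{i,l}=c_l\alpha^{|i-l|}$, where $c_0=c_{n-1}=\frac1{1+\alpha}$ and $c_l=\frac{1-\alpha}{1+\alpha}$ otherwise. Its column $l$ is a multiple of the scale with a single peak at $l$. Algorithm \ref{alg:exact} computes $w=zG$ and transports $w$ back to $z$ in increasing order.

\begin{algorithm}[ht]
\KwIn{Fixed point $z$, privacy parameter $\epsilon$}
With $P_{-1}=R_n=0$, compute $P_l=\alpha P_{l-1}+z_l$ and $R_l=\alpha R_{l+1}+z_l$ for $l\in[n]$.\\
Set $w_l=c_l(P_l+R_l-z_l)$.\\
Cut $(0,1]$ into consecutive intervals $I_l$ of lengths $w_l$, and also into consecutive intervals $I'_j$ of lengths $z_j$.\\
Merge the two lists of endpoints to find the non-zero entries $K_{l,j}=|I_l\cap I'_j|/w_l$.\\
\textbf{Return} $K$
\caption{Exact Fixed-Point Constructor}
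\label{alg:exact}
\end{algorithm}

\begin{thm}
\label{thm:alg}
Algorithm \ref{alg:exact} uses $\mathcal O(n)$ arithmetic operations. Its output has at most $|\mathcal P|+n-1$ non-zero entries and satisfies $GK=Q_{\epsilon,\epsilon}[z]$. The full matrix $GK$ can be written out with $\mathcal O(n^2)$ operations.
\end{thm}

Thus, of the $2^{n-1}$ scales, the optimum needs only the $n$ single-peaked ones, provided that a scale may be shared between columns. The greedy constructor, by contrast, is not exact even if all its column orders are tried.

\begin{prop}
\label{prop:greedy}
Fix $\epsilon$ and let $z=(\gamma,\gamma,1-4\gamma,\gamma,\gamma)$ with $\gamma>0$ small enough. For every column selector, the output of \cite[Algorithm 1]{KL} has strictly larger error than $Q$ under every separating loss.
\end{prop}

\subsection{Privatizing Tables by Rank}

No choice of matrix removes the sampling error that comes from treating rows independently.

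\begin{prop}
\label{prop:rowwise}
Let $\gamma>0$ and let $d$ satisfy $\gamma\le\zeta_0\le1-\gamma$. Choose an $\epsilon$-private count mechanism in any way, possibly at random and using $d$, and apply it independently to each row. For large $N$, the expected distribution error is at least $\kappa N^{-1/2}$, where $\kappa>0$ depends only on $n,\epsilon,\gamma$.
\end{prop}

We therefore privatize the histogram first, and use scores only to decide which row receives which value.

\begin{defn}
For $a,b>0$, let $X$ have mass function $g_{a,b}(x)\propto\min\{e^{ax},e^{-bx}\}$ on $\Z$, and set
$$\mu(a,b)=\min_{m\in\Z}\E|X-m|.$$
For a minimizing $m$, that is, a median, we call $X-m$ \textit{$(a,b)$-geometric noise}. Summing the series gives $\mu(a,a)=1/\sinh a\le1/a$.
\end{defn}

\begin{algorithm}[ht]
\KwIn{Table $d$, vectors $a,b\in\R_{>0}^{n-1}$ and $u,v\in\R_{\ge0}^{n-1}$}
Add independent $(a_t,b_t)$-geometric noise to each $C_t(d)$. Clip the results to $[0,N]$ and sort them into $\hat C_0\le\dots\le\hat C_{n-2}$. Set $\hat C_{n-1}=N$.\\
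For each row $r$, independently draw a score $S_r$ with distribution function $\phi_{d_r}$.\\
For $k=1,\dots,N$, give the row with the $k$th smallest score the value $\min\{j:\hat C_j\ge k\}$.\\
\textbf{Return} the resulting table $y$
\caption{Rank Mechanism}
\label{alg:rank}
\end{algorithm}

\begin{thm}
\label{thm:rank}
Algorithm \ref{alg:rank} is $\epsilon$-private if $a_t+u_t\le\epsilon$ and $b_t+v_t\le\epsilon$ for all $t$. Let $\bar\mu=\sum_t\mu(a_t,b_t)$ and $\Lambda=\max_{i,j}|\ell(i,j+1)-\ell(i,j)|$. For every table $d$,
$$\E\|\xi\|_1\le\bar\mu,\qquad
\E\Big[\frac1N\sum_r\ell(d_r,y_r)\Big]\le L_{u,v}(\zeta)+\Lambda\Big(\sqrt{\frac{(n-1)A}{N}}+\frac{\bar\mu}{N}\Big),$$
where $A\le n-1$ is the count error of $Q_{u,v}[\zeta]$ under the loss $|i-j|$.
\end{thm}

To compare with the two-stage framework, take $a=b=\epsilon_1$ and $u=v=\epsilon_2$. For a Monge loss, the count error exceeds the minimum over $F_{\epsilon_2}[\zeta]$ by $\mathcal O(N^{-1/2})$ at most. The expected distribution error is at most $(n-1)/(N\epsilon_1)$. The proof of Theorem \ref{thm:alg} shows that in this case one can simply rank the rows by their truncated geometric outputs, breaking ties at random.

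\section{Describing All Table Mechanisms}
\label{tables}

In this section $n$ and $\epsilon$ are fixed and $N\to\infty$. A lower bound cannot hold table by table, since a constant mechanism is exact on one table. We therefore draw the rows independently from a positive distribution $z$, which the mechanism may know. Distribution error is still measured against the realized $\zeta(d)$.

\subsection{Characterizing the Possible Limits}

Let $\theta_{i,j}$ be the fraction of rows with $d_r=i$ and $y_r=j$. The matrix $\theta$ lies in the simplex $\Theta$ of distributions on $[n]^2$. It determines the count error under every loss, and $\xi$ determines $\zeta(y)-\zeta(d)$. Write $\unit_t$ for the $t$th unit vector.

\begin{defn}
A matrix $T$ and a distribution $g$ on $\Z^{n-1}$ are \textit{compatible} if there are $a,b\in(0,\epsilon]^{n-1}$ such that $T\in F_{\epsilon-a,\epsilon-b}[z]$ and
$$e^{-b_t}g(x)\le g(x+\unit_t)\le e^{a_t}g(x)\qquad\text{for all }t,x.$$
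\end{defn}

\begin{thm}
\label{thm:structure}
Let the rows be independent draws from a positive $z$. Let $\nu$ be a distribution on $\Theta\times\Z^{n-1}$, and let $g_\theta$ be the conditional law of its second component given the first. The following are equivalent.
\begin{enumerate}
\item[(i)] Along some sequence $N\to\infty$, there are $\epsilon$-private table mechanisms under which $(\theta,\xi)$ converges in distribution to $\nu$.
\item[(ii)] For $\nu$-almost every $\theta$, the matrix $\diag(z)^{-1}\theta$ and the distribution $g_\theta$ are compatible.
\end{enumerate}
\end{thm}

The intuition is that one individual barely moves $\theta$, so conditioning on $\theta$ costs no privacy in the limit. Given $\theta$, the input and output of a uniformly random row are independent of $\xi$. The individual affects both, and the privacy losses of independent observations add.

\subsection{The Exact Tradeoff}

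For each division of the budget, Theorem \ref{thm:opt} identifies the best matrix. The next lemma identifies the best noise.

\begin{lem}
\label{lem:noise}
Let $a,b>0$. Every distribution $g$ on $\Z$ with $e^{-b}g(x)\le g(x+1)\le e^ag(x)$ for all $x$ satisfies $\sum_x|x|g(x)\ge\mu(a,b)$. On $(0,\epsilon]^2$, the function $\mu$ is continuous and $\mu(a,b)\ge e^{-\epsilon}/(16\min\{a,b\})$.
\end{lem}

For a weight $\lambda>0$, define
$$\cost_\lambda=\frac1N\sum_r\ell(d_r,y_r)+\lambda\|\xi\|_1,\qquad
J_\lambda(z)=\min_{a,b\in(0,\epsilon]^{n-1}}\Big\{L_{\epsilon-a,\epsilon-b}(z)+\lambda\sum_t\mu(a_t,b_t)\Big\}.$$

\begin{thm}
\label{thm:frontier}
Fix a Monge loss and $\lambda>0$.
\begin{enumerate}
\item[(a)] If the rows are independent draws from a positive $z$, every sequence of $\epsilon$-private table mechanisms satisfies $\liminf_N\E[\cost_\lambda]\ge J_\lambda(z)$.
\item[(b)] One sequence of $\epsilon$-private table mechanisms satisfies $\E[\cost_\lambda]\le J_\lambda(\zeta(d))+o(1)$ uniformly over all tables $d$. It runs Algorithm \ref{alg:rank} with privately chosen parameters. In the setting of (a), its expected cost converges to $J_\lambda(z)$ for every positive $z$.
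\end{enumerate}
\end{thm}

Mechanisms can be mixed, so the attainable pairs of limiting errors form a convex set. Theorem \ref{thm:frontier} gives all its supporting lines of negative slope. It also shows that a cost in count error, like the one \cite{KL} pays for its first stage, cannot be avoided at this level of accuracy.

\begin{cor}
\label{cor:price}
Let the rows be independent draws from a positive $z$, and let the loss be separating. Let $\mathcal E(\Delta)$ be the infimum of the lower limit of expected count error, over sequences of $\epsilon$-private mechanisms with $\limsup_N\E\|\xi\|_1\le\Delta$. There are $\kappa,\kappa'>0$, depending on $z,\ell,\epsilon$, such that
$$\frac\kappa\Delta\le\mathcal E(\Delta)-L_{\epsilon,\epsilon}(z)\le\frac{\kappa'}\Delta\qquad\text{for all }\Delta\ge\frac{2(n-1)}\epsilon.$$
\end{cor}

Dividing the budget by direction already helps when $n=2$.

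\begin{ex}
Let $z=(\frac14,\frac34)$ and $e^\epsilon=4$. The even division $a=b=u=v=\ln2$ gives $\mu=\frac43$ and
$$Q=\frac15\begin{bmatrix}2&3\\1&4\end{bmatrix}.$$
This matrix needs only $u=\ln\frac43$, so $a$ can be raised to $\ln3$. The count error of $Q$ is unchanged, and $\mu$ falls to $\mu(\ln3,\ln2)=\frac{11}{10}$.
\end{ex}

\section{Discussion}
\label{disc}

For Monge losses, a fixed-point constructor need not trade accuracy against speed, and it need not know the loss. Matching ranks then removes the sampling error from the released distribution. With the right division of the budget, no private mechanism does better on large tables.

Theorems \ref{thm:opt}--\ref{thm:rank} hold for all problem sizes. The results of Section \ref{tables} are limits for fixed $n$, and we give no rate of convergence for them. The formula for $J_\lambda$ is a minimization in $2n-2$ variables that does not involve $N$, but we do not claim a polynomial-time method for solving it. We have not run experiments. The tradeoff when $n$ grows with $N$, and its analogue for approximate differential privacy, are not addressed here.

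\appendix
\section*{Appendix}

We use the following fact several times. Any two entries in a column of an $\epsilon$-private matrix are within a factor $e^{n\epsilon}$. For $T\in F_\epsilon[z]$, the number $z_j$ is an average of column $j$, so
\begin{equation}
\label{eq:entries}
e^{-n\epsilon}z_j\le T_{i,j}\le e^{n\epsilon}z_j.
\end{equation}

\section{Proofs from Section \ref{optimum}}

\noindent\textbf{Proof of Theorem \ref{thm:opt}.}

\smallskip\noindent\textbf{Step 1:} \textit{$Q$ is feasible.} Its entries are non-negative. Its rows sum to one because $p_{n-1}=1$, and $(zQ)_j=\bar\phi(p_j)-\bar\phi(p_{j-1})=z_j$. The slopes of $f_t$ lie in $[e^{-v_t},e^{u_t}]$, so
$$Q_{t+1,j}=f_t(\phi_t(p_j))-f_t(\phi_t(p_{j-1}))\in[e^{-v_t}Q_{t,j},\ e^{u_t}Q_{t,j}].$$

\smallskip\noindent\textbf{Step 2:} \textit{A competitor crosses $Q$ at most once.} Fix $T\in F_{u,v}[z]$ and a column $j$. Put $\Phi(i)=\sum_{k\le j}T_{i,k}$ and $D(i)=\phi_i(p_j)-\Phi(i)$. Summing the privacy constraints over $k\le j$ and over $k>j$ gives
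$$\Phi(t+1)\ge e^{-v_t}\Phi(t),\qquad 1-\Phi(t+1)\le e^{u_t}(1-\Phi(t)).$$
Hence $\Phi(t+1)\ge f_t(\Phi(t))$, and
$$D(t+1)\le f_t(\phi_t(p_j))-f_t(\Phi(t)).$$
Since $f_t$ is strictly increasing, the right side has the sign of $D(t)$. So the sign of $D(i)$, viewed in $\{-1,0,1\}$, is non-increasing in $i$. Also $\sum_iz_iD(i)=0$, because both matrices fix $z$.

\smallskip\noindent\textbf{Step 3:} \textit{$Q$ is extreme.} Suppose $Q=\frac12(T+T')$ with $T,T'$ feasible. For each $j$, the sequences of Step 2 for $T$ and $T'$ are $D$ and $-D$. Both have non-increasing sign, so the sign of $D$ is constant. Then $\sum_iz_iD(i)=0$ forces $D=0$. Thus $T=Q$, proving (a).

\smallskip\noindent\textbf{Step 4:} \textit{$H_Q\ge H_T$.} We have
$$H_Q(t,j)-H_T(t,j)=\sum_{i\le t}z_iD(i)=-\sum_{i>t}z_iD(i).$$
If $D(t)\ge0$, then $D(i)\ge0$ for all $i\le t$. If $D(t)<0$, then $D(i)<0$ for all $i>t$. Either way the difference is non-negative. If $z$ is positive and $D\ne0$, then $D(0)>0>D(n-1)$, so the difference is positive at every threshold $t$.

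\smallskip\noindent\textbf{Step 5:} \textit{Passing to losses.} Telescoping in both arguments gives
$$\ell(i,k)=\ell(i,n-1)+\ell(n-1,k)-\ell(n-1,n-1)-\sum_{t=i}^{n-2}\sum_{j=k}^{n-2}\delta_{t,j}.$$
The first three terms have the same expectation under $T$ and $Q$. Therefore
$$\err(T)-\err(Q)=\sum_{t,j\le n-2}\delta_{t,j}\big(H_Q(t,j)-H_T(t,j)\big)\ge0,$$
proving (b). If $T\ne Q$, then $D\ne0$ for some $j\le n-2$. Under the hypotheses of (c), the terms with this $j$ have a positive sum. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:infinite}.} The series for $\bar\phi$ converges uniformly, so $\bar\phi$ is a continuous increasing bijection of $[0,1]$. Hence $p_j\to1$ and the rows of $Q$ sum to one. The rest of Step 1, Step 2, and the weak inequality of Step 4 apply unchanged.

On the integers, $\psi(x)$ is a non-negative combination of the functions $(x-k)_+$ and $(-x-k)_+$ for $k\ge0$. If $X\sim z$ is the input of $T$ and $Y$ is its output, then
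$$\E(X-Y-k)_+=\sum_{j\ge0}\P(Y\le j,\ X>j+k)=\sum_{j\ge0}\big(z_0+\dots+z_j-H_T(j+k,j)\big).$$
Each term is minimized by $Q$, and the same holds with $X$ and $Y$ exchanged. All terms are non-negative, so the inequalities may be summed. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:extreme}.} The matrix $T$ fails to be extreme exactly when some $B\ne0$ has $T\pm sB\in F_\epsilon[z]$ for all small $s>0$. By \eqref{eq:entries}, columns with $z_j=0$ vanish throughout the polytope, and all other columns are positive. In a positive column, write $B_{i,j}=T_{i,j}\omega_{i,j}$. A slack pair places no restriction on $B$. A binding constraint at $(t,j)$ survives both perturbations exactly when $\omega_{t,j}=\omega_{t+1,j}$.

So $\omega_{\cdot,j}$ ranges over the span of the constant function and the functions $\I(i\le t)$ with $(t,j)$ slack. These functions are linearly independent. The condition $(zB)_j=0$ determines the coefficient of the constant, which leaves column $j$ of $B$ equal to $\sum_t\eta_{t,j}h^{t,j}$ with unique and otherwise free coefficients. The only remaining condition is that the rows of $B$ sum to zero, that is, $\sum_{t,j}\eta_{t,j}h^{t,j}=0$. This proves the criterion. Every $h^{t,j}$ lies in the hyperplane $zh=0$, so at most $n-1$ of them can be independent. \qed

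\section{Proofs from Section \ref{algorithms}}

\noindent\textbf{Proof of Theorem \ref{thm:alg}.} Let $p^*=1/(1+\alpha)$. When $u=v=\epsilon$, we have $f_t(p)=\alpha p$ for $p\le p^*$ and $1-f_t(p)=(1-p)/\alpha$ for $p\ge p^*$. Set $\beta_{-1}=0$, $\beta_{n-1}=1$, and $\beta_l=1-\alpha^{l+1}/(1+\alpha)$ for $0\le l\le n-2$. Then $\beta_l-\beta_{l-1}=c_l\alpha^l$.

Take $p\in(\beta_{l-1},\beta_l)$. By induction, $1-\phi_i(p)=\alpha^{-i}(1-p)$ for $i\le l$, with $\phi_i(p)>p^*$ for $i<l$. If $l\le n-2$, then $\phi_l(p)<p^*$, and so $\phi_i(p)=\alpha^{i-l}\phi_l(p)$ for $i\ge l$. Thus $\phi_i$ has constant slope $\alpha^{|i-l|-l}$ on this interval. A score for input $i$ therefore lands in the interval with probability $G_{i,l}$, and is then uniform on it.

The function $\bar\phi$ maps $(\beta_{l-1},\beta_l]$ affinely onto an interval of length $(zG)_l=w_l$, which must be $I_l$. The mechanism $Q$ outputs $j$ when $\bar\phi$ of the score lies in $I'_j$. Given $l$, this has probability $K_{l,j}$. Hence $Q=GK$.

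The two partitions have $n-1$ and $|\mathcal P|-1$ interior endpoints. Their common refinement has at most $|\mathcal P|+n-1$ pieces and is found by one linear-time merge. To form $GK$, each non-zero entry of $K$ adds a multiple of one column of $G$, at cost $\mathcal O(n)$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:greedy}.} We use \cite[Lemma 5]{KL}: for each $j$, the $(j,j)$ entry of the greedy output is maximal among members of $F_\epsilon[z]$ that agree with that output on the columns filled before $j$. Suppose the output is $Q$, and let $j$ be the first of the columns $1,2,3$ to be filled. Then $Q_{j,j}$ is maximal among members that share columns $0$ and $4$ with $Q$.

For small $\gamma$ we have $2\gamma<w_0$. By Theorem \ref{thm:alg}, column $1$ of $Q$ is then $\gamma s/(zs)$ with $s=(1,\alpha,\alpha^2,\alpha^3,\alpha^4)^\top$. Replace $s$ by a multiple of any other scale, and adjust column $2$ to restore the row sums. The result fixes $z$. It is $\epsilon$-private for small $\gamma$, since every entry of column $2$ is $1-\mathcal O(\gamma)$.

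The choice $s=(\alpha^2,\alpha,\alpha^2,\alpha^3,\alpha^4)^\top$ lowers $zs$ and so raises entry $(1,1)$. The choice $s=(1,\alpha,\alpha^2,\alpha,1)^\top$ raises $zs$, which lowers entry $(2,1)$ and raises entry $(2,2)$. Entry $(3,3)$ can be raised by symmetry. Each case is a contradiction, so the output is not $Q$, and Theorem \ref{thm:opt}(c) applies. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:rowwise}.} Condition on the matrix $T$ and put $\pi=(\zeta T)_0$. If $|\pi-\zeta_0|\ge\gamma/2$, then $\E|\xi_0|\ge|\E\xi_0|\ge\gamma N/2$.

Otherwise $\pi$ and $1-\pi$ are at least $\gamma/2$. By privacy, every $T_{i,0}$ and every $1-T_{i,0}$ is at least $\rho=e^{-n\epsilon}\gamma/2$. So $X=\xi_0-\E\xi_0$ is a sum of independent centered Bernoulli variables with variance $\sigma^2\ge\rho^2N$. Once $\sigma\ge1$, we have $\E X^4\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\E|X|\ge\sigma^3/(\E X^4)^{1/2}\ge\sigma/2$. Hence $\E|\xi_0|\ge\frac12\E|X|\ge\rho\sqrt N/4$. \qed

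\medskip\noindent\textbf{Proof of Theorem \ref{thm:rank}.}

\smallskip\noindent\textbf{Step 1:} \textit{Privacy.} Raising $d_r$ from $t$ to $t+1$ lowers $C_t$ by one and leaves the other cumulative counts unchanged. The noise needed to reach a given noisy histogram therefore rises by one in coordinate $t$. This multiplies its probability by a factor in $[e^{-b_t},e^{a_t}]$. Outside a finite set, $\phi_{t+1}'=f_t'(\phi_t)\phi_t'$, so the density of $S_r$ is multiplied by a factor in $[e^{-v_t},e^{u_t}]$. The joint density of the noisy histogram and the scores thus changes by a factor in $[e^{-\epsilon},e^\epsilon]$. The output is a function of these.

\smallskip\noindent\textbf{Step 2:} \textit{Distribution error.} By construction $C_t(y)=\hat C_t$. Before clipping, the expected $\ell_1$ distance from $C(d)$ is $\bar\mu$. Clipping cannot increase the distance. Neither can swapping an inverted pair, because $C(d)$ is sorted and $|x'-c|+|x-c'|\le|x-c|+|x'-c'|$ whenever $x\ge x'$ and $c\le c'$. Hence $\E\|\xi\|_1\le\bar\mu$.

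\smallskip\noindent\textbf{Step 3:} \textit{Count error.} For the analysis only, let $y^0_r$ be the output that $Q_{u,v}[\zeta]$ assigns to the score $S_r$. The table $y^0$ has independent rows and expected count error $L_{u,v}(\zeta)$, and $\E\,C(y^0)=C(d)$. Moreover,
$$\sum_t\operatorname{Var}C_t(y^0)\le\sum_r\sum_t\E\big(\I(y^0_r\le t)-\I(d_r\le t)\big)^2=\sum_r\E|y^0_r-d_r|=NA.$$
By Cauchy--Schwarz, $\E\|C(y^0)-C(d)\|_1\le\sqrt{(n-1)NA}$.

The scores are almost surely distinct, and both $y$ and $y^0$ are non-decreasing in the score. So for each $t$ the sets $\{r:y_r\le t\}$ and $\{r:y^0_r\le t\}$ are nested. It follows that
$$\sum_r|y_r-y^0_r|=\|C(y)-C(y^0)\|_1\le\|\xi\|_1+\|C(y^0)-C(d)\|_1.$$
Take expectations and use $|\ell(d_r,y_r)-\ell(d_r,y^0_r)|\le\Lambda|y_r-y^0_r|$. \qed

\section{Proofs from Section \ref{tables}}

\noindent\textbf{Proof of Theorem \ref{thm:structure}.} Steps 1--3 show that (i) implies (ii), and Step 4 shows the converse.

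\smallskip\noindent\textbf{Step 1:} \textit{Marginals.} The row sums of $\theta$ form $\zeta(d)$, which tends to $z$ in probability. The column sums form $\zeta(y)$, and $\|\zeta(y)-\zeta(d)\|_1\le2\|\xi\|_1/N$. This tends to zero in probability because $\xi$ converges in distribution. So, $\nu$-almost surely, $T=\diag(z)^{-1}\theta$ is row-stochastic and $zT=z$.

\smallskip\noindent\textbf{Step 2:} \textit{Privacy in the limit.} Fix $t$, $j$, a point $x\in\Z^{n-1}$, and a continuous function $\chi\ge0$ on $\Theta$. Define
$$W_N=\frac1{z_t}\E\big[\theta_{t,j}\,\chi(\theta)\,\I(\xi=x)\big],\qquad
W'_N=\frac1{z_{t+1}}\E\big[\theta_{t+1,j}\,\chi(\theta)\,\I(\xi=x+\unit_t)\big].$$
Expanding $\theta_{t,j}$ as an average over rows gives
$$W_N=\frac1N\sum_r\ \sum_{d:\,d_r=t}\ \sum_{y:\,y_r=j}\Big(\prod_{r'\ne r}z_{d_{r'}}\Big)M(y\mid d)\,\chi(\theta(d,y))\,\I(\xi(d,y)=x).$$
In each term, let $d'$ be $d$ with row $r$ raised to $t+1$. Then $\xi(d',y)=\xi(d,y)+\unit_t$. So $W'_N$ is the same sum with $M(y\mid d)\chi(\theta(d,y))$ replaced by $M(y\mid d')\chi(\theta(d',y))$.

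The two values of $M$ are within a factor $e^\epsilon$. The two values of $\theta$ are at $\ell_1$ distance $2/N$, so by uniform continuity the two values of $\chi$ differ by at most some $\omega_N\to0$. In either sum, the coefficients of $\chi$ total at most one. Hence
$$W'_N\le e^\epsilon(W_N+\omega_N),\qquad W_N\le e^\epsilon(W'_N+\omega_N).$$
The integrands defining $W_N$ and $W'_N$ are bounded and continuous on $\Theta\times\Z^{n-1}$. Therefore
$$W_N\to\E_\nu\big[\chi(\theta)\,T_{t,j}\,g_\theta(x)\big],\qquad W'_N\to\E_\nu\big[\chi(\theta)\,T_{t+1,j}\,g_\theta(x+\unit_t)\big],$$
and these limits are within a factor $e^\epsilon$ for every $\chi$. Finite measures on $\Theta$ that are ordered on all non-negative continuous functions are ordered as measures, so their densities are ordered almost everywhere. There are countably many triples $(t,j,x)$. Thus, for almost every $\theta$, with $g=g_\theta$,
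\begin{equation}
\label{eq:product}
e^{-\epsilon}\,T_{t,j}\,g(x)\le T_{t+1,j}\,g(x+\unit_t)\le e^\epsilon\,T_{t,j}\,g(x)\qquad\text{for all }t,j,x.
\end{equation}

\smallskip\noindent\textbf{Step 3:} \textit{Reading off the budgets.} Summing \eqref{eq:product} over $x$ shows that $T\in F_\epsilon[z]$, so its entries are positive by \eqref{eq:entries}. Put
$$u_t=\max_j\ln\frac{T_{t+1,j}}{T_{t,j}},\qquad v_t=\max_j\ln\frac{T_{t,j}}{T_{t+1,j}},\qquad a_t=\epsilon-u_t,\qquad b_t=\epsilon-v_t.$$
Both rows sum to one, so $u_t,v_t\ge0$, and $T\in F_{u,v}[z]$. Applying \eqref{eq:product} at the two maximizing columns gives $e^{-b_t}g(x)\le g(x+\unit_t)\le e^{a_t}g(x)$. If $a_t\le0$ or $b_t\le0$, then $g$ would be non-decreasing along an infinite ray starting in its support, which is impossible. So $T$ and $g$ are compatible.

\smallskip\noindent\textbf{Step 4:} \textit{Attaining a given limit.} Assume (ii). Draw $\theta^*$ from the first marginal of $\nu$, independently of the data, and let $(T,g)$ be its compatible pair. Compute $V=C(d)+\Xi$ with $\Xi\sim g$. Independently, apply $T$ to each row to obtain $y^0$. As in Step 1 of the proof of Theorem \ref{thm:rank}, the pair $(V,y^0)$ is $\epsilon$-private for each $\theta^*$. If $0\le V_0\le\dots\le V_{n-2}\le N$, change as few rows of $y^0$ as possible to obtain a table $y$ with $C(y)=V$. Otherwise set $y=y^0$. This defines an $\epsilon$-private mechanism.

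Condition on $(\theta^*,\Xi)$. Since $z$ is positive, the first case occurs with probability tending to one, and then $\xi=\Xi$. By the law of large numbers, $\theta(d,y^0)\to\theta^*$ in probability. The distribution of $y^0$ and the one prescribed by $V$ both tend to $z$, so the fraction of rows changed tends to zero. Hence $(\theta,\xi)\to(\theta^*,\Xi)$ in probability, and this limit has law $\nu$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:noise}.} Write $\mu=\mu(a,b)$ and $k=\lfloor\mu\rfloor$. Define
$$\tilde g(x)=\min\{g(-k)e^{a(x+k)},\ g(k)e^{-b(x-k)}\}.$$
The ratio bounds imply that $g$ is positive, that $g\le\tilde g$ for $|x|\le k$, and that $g\ge\tilde g$ for $|x|>k$. Hence
$$\sum_x(|x|-\mu)\,g(x)\ge\sum_x(|x|-\mu)\,\tilde g(x).$$
Write $\tilde g(x)=\min\{Be^{ax},B'e^{-bx}\}$, and choose an integer $m$ with $e^{(a+b)m}\le B'/B\le e^{(a+b)(m+1)}$. Then $\tilde g$ equals $Be^{ax}$ for $x\le m$ and $B'e^{-bx}$ for $x\ge m+1$. The translates of $g_{a,b}$ with peaks at $m$ and $m+1$ have the same two-piece form, with coefficient ratios $e^{(a+b)m}$ and $e^{(a+b)(m+1)}$. So $\tilde g$ is a non-negative combination of them. Each translate has mean absolute value at least $\mu$, so the right side above is non-negative. This proves the first claim.

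For continuity, $\big||x-m|-|m|\big|\le|x|$ for every $m$, which gives
$$|\mu(a,b)-\mu(a',b')|\le\sum_x|x|\,|g_{a,b}(x)-g_{a',b'}(x)|.$$
The right side tends to zero as $(a',b')\to(a,b)$, by dominated convergence.

Finally, let $s=\min\{a,b\}$ and let $\Xi$ be $(a,b)$-geometric noise. The normalizing sum is at least $1/(1-e^{-s})$, so each atom is at most $1-e^{-s}\le s$. If $s>\frac14$, then $\mu\ge\P(\Xi\ne0)\ge e^{-\epsilon}\ge e^{-\epsilon}/(4s)$. If $s\le\frac14$, then $\P(|\Xi|>i)\ge1-(2i+1)s\ge\frac12$ for all integers $0\le i\le\frac1{4s}-\frac12$. There are at least $\frac1{8s}$ such integers, so $\mu\ge\frac1{16s}$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:frontier}.}

\smallskip\noindent\textbf{Step 1:} \textit{Compactness.} The function $\bar\phi(p)$ is jointly continuous in $(p,u,v,z)$ and strictly increasing in $p\in[0,1]$. So each $p_j$, and hence $L_{u,v}(z)$, is continuous in $(u,v,z)$. Any choice of $(a,b)$ that does at least as well as $a=b=\epsilon$ has
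$$\sum_t\mu(a_t,b_t)\le\frac{\max\ell-\min\ell}\lambda+\frac{n-1}\epsilon.$$
By Lemma \ref{lem:noise}, all its coordinates are at least some $\rho>0$ that does not depend on $z$. Define
$$\Gamma(z,a,b,s)=L_{s(\epsilon-a),\,s(\epsilon-b)}(z)+\lambda\sum_t\mu(sa_t,sb_t)$$
for all distributions $z$, all $a,b\in[\rho,\epsilon]^{n-1}$ and $s\in[\frac12,1]$. This domain is compact, so $\Gamma$ is bounded and uniformly continuous. In particular, the minimum $J_\lambda(z)=\min_{a,b}\Gamma(z,a,b,1)$ is attained and is continuous in $z$.

\smallskip\noindent\textbf{Step 2:} \textit{The lower bound.} We may assume the lower limit is finite, and pass to a subsequence that attains it. Along this subsequence $\E\|\xi\|_1$ is bounded, so the laws of $(\theta,\xi)$ are tight. A further subsequence converges to some $\nu$. The cost is a continuous function of $(\theta,\xi)$ that is bounded below, so
$$\liminf_N\E[\cost_\lambda]\ge\E_\nu\Big[\sum_{i,j}\theta_{i,j}\,\ell(i,j)+\lambda\sum_x\|x\|_1\,g_\theta(x)\Big].$$
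By Theorem \ref{thm:structure}, almost every $\theta$ gives a compatible pair, with budgets $a,b$ depending on $\theta$. By Theorem \ref{thm:opt}, the first sum is at least $L_{\epsilon-a,\epsilon-b}(z)$. Summing out the other coordinates shows that the $t$th marginal of $g_\theta$ obeys the ratio bounds for $(a_t,b_t)$. By Lemma \ref{lem:noise}, the second sum is at least $\sum_t\mu(a_t,b_t)$. The integrand is therefore almost surely at least $J_\lambda(z)$, proving (a).

\smallskip\noindent\textbf{Step 3:} \textit{The mechanism.} Let $N\ge4$ and $s=1-N^{-1/2}$. Run line 1 of Algorithm \ref{alg:rank} with all histogram budgets equal to $\epsilon/\sqrt N$, and let $\tilde z$ be the distribution whose cumulative sums are $\hat C/N$. By the proof of Theorem \ref{thm:rank}, $\tilde z$ is $(\epsilon/\sqrt N)$-private and
$$\E\|\tilde z-\zeta\|_1\le\frac{2(n-1)}{\epsilon\sqrt N}.$$
Let $(a,b)$ attain $J_\lambda(\tilde z)$. With fresh randomness, run Algorithm \ref{alg:rank} with parameters $sa$, $sb$, $s(\epsilon-a)$ and $s(\epsilon-b)$. This run is $s\epsilon$-private for each value of $\tilde z$, so the composition is $\epsilon$-private.

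By Theorem \ref{thm:rank}, the expected cost given $\tilde z$ is at most $\Gamma(\zeta,a,b,s)+\mathcal O(N^{-1/2})$, with a constant independent of $d$ and $\tilde z$. Now $s\to1$, and $\tilde z-\zeta\to0$ in probability uniformly in $d$. By Step 1,
$$\E\,\Gamma(\zeta,a,b,s)=\E\,\Gamma(\tilde z,a,b,1)+o(1)=\E J_\lambda(\tilde z)+o(1)=J_\lambda(\zeta)+o(1)$$
uniformly in $d$. For independent rows, $\E J_\lambda(\zeta)\to J_\lambda(z)$. Together with (a), this proves (b). \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:price}.} Write $Q=Q_{\epsilon,\epsilon}[z]$ and $L=\err(Q)$. The constants below are positive and depend only on $z,\ell,\epsilon$.

\smallskip\noindent\textit{Lower bound.} By Theorem \ref{thm:opt}(c), each of the finitely many other extreme points of $F_\epsilon[z]$ has error at least $L+\kappa_1$. Writing $T\in F_\epsilon[z]$ as a mixture of extreme points gives
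$$\err(T)-L\ge\kappa_1\max_{i,j}|T_{i,j}-Q_{i,j}|.$$
There are $n(n-1)>n-1$ pairs $(t,j)$, so by Proposition \ref{prop:extreme} one of them has $\ln(Q_{t+1,j}/Q_{t,j})=\pm\epsilon$. For $T\in F_{\epsilon-a,\epsilon-b}[z]$, the corresponding log-ratio differs from this by at least $\min\{a_t,b_t\}$. By \eqref{eq:entries}, that log-ratio is a Lipschitz function on $F_\epsilon[z]$. With Lemma \ref{lem:noise}, we obtain
$$L_{\epsilon-a,\epsilon-b}(z)-L\ge\kappa_2\min\{a_t,b_t\}\ge\frac{\kappa}{\mu(a_t,b_t)}.$$
The inequality of arithmetic and geometric means now gives $J_\lambda(z)\ge L+2\sqrt{\kappa\lambda}$. By Theorem \ref{thm:frontier}(a), $\mathcal E(\Delta)\ge J_\lambda(z)-\lambda\Delta$. Taking $\lambda=\kappa/\Delta^2$ yields $\mathcal E(\Delta)\ge L+\kappa/\Delta$.

\smallskip\noindent\textit{Upper bound.} Let $\epsilon_1=(n-1)/\Delta\le\epsilon/2$ and $\epsilon_2=\epsilon-\epsilon_1$. Run Algorithm \ref{alg:rank} with $a=b=\epsilon_1$ and $u=v=\epsilon_2$. Theorem \ref{thm:rank} and continuity in $\zeta$ give $\mathcal E(\Delta)\le L_{\epsilon_2,\epsilon_2}(z)$. Consider $T_{i,j}=(1-s)Q_{i,j}+sz_j$, where
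$$s=\min\Big\{1,\ \frac{e^\epsilon-e^{\epsilon_2}}{(e^{\epsilon_2}-1)\min_jz_j}\Big\}=\mathcal O(\epsilon_1).$$
This matrix fixes $z$. If $s=1$, its rows are equal. Otherwise, for adjacent $i,i'$,
$$e^{\epsilon_2}T_{i,j}-T_{i',j}\ge-(e^\epsilon-e^{\epsilon_2})+s(e^{\epsilon_2}-1)z_j\ge0.$$
In both cases $T\in F_{\epsilon_2}[z]$. By Theorem \ref{thm:opt}, $L_{\epsilon_2,\epsilon_2}(z)\le\err(T)\le L+s(\max\ell-\min\ell)\le L+\kappa'/\Delta$. \qed

\end{document}
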